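# Bayesian Two-stage Sequential Change Diagnosis with Weak Gaussian Sensors on Random Regular Directed Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, to first order, the optimal cost of two-stage Bayesian sequential change diagnosis (SCD) in a regime where both decisions are taken while the change is still spreading. The array is a random $b$-regular directed graph on $L$ sensors, known to the fusion center. The change crosses links after independent geometric delays and shifts the mean of Gaussian observations. We let $L\to\infty$ with signal-to-noise ratio $L^{-\kappa}$, $0<\kappa<1$. The change rate is $O(1/\log L)$, the delay costs are $o(1/\log L)$, and both are at least $L^{-o(1)}$. The optimal delays are explicit multiples of $\log L$, strictly larger than the Kullback–Leibler information of the affected sensors suggests. Detection has two phases. Identification among types that differ only in magnitude has up to three, and above an explicit value of $\kappa$ it requires polynomially more affected sensors than detection. A threshold rule followed by a magnitude estimate attains these limits.**

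***Index Terms*—Change Diagnosis, Quickest Detection, Sensor Arrays, Weak Signals, Phase Transitions**

## I. Introduction

In sequential change diagnosis (SCD), an observer must detect a change in distribution and decide which of several candidate changes has occurred [3], [4]. Ma, Lai and Cui [2] introduced a two-stage version in which the alarm may precede the identification. In [1] they extended it to a change that propagates across a sensor array. They proved asymptotic optimality of a threshold rule on linear and lattice arrays, under a technical condition when the source is unknown. They also studied the benefit of adding sensors and proposed more complex arrays for future work.

The analysis in [1] fixes the array and the observation laws and lets the delay costs vanish. The change then covers the array long before either decision, and the delays are governed by Kullback–Leibler (KL) numbers. This leaves open the question of early warning: *how far must a change spread through a large array of weak sensors before it can be detected, and how much further before it can be identified?*

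We answer this question for random regular directed arrays with Gaussian sensors, in the regime of Assumption 1. Suppose that each of $L$ sensors has $b$ outgoing links, that a link passes the change with probability $p$ per time step, and that the mean shift has order $\varepsilon$. Put
$$\beta=\log(1-p+pb),\qquad \alpha=\log(1-p+p\sqrt b).$$
Four kinds of evidence become usable as the change spreads.

| Evidence | What it reveals | Affected sensors needed, up to a factor $L^{o(1)}$ |
|---|---|---|
| Sum of all readings | Presence and direction of the shift | $\sqrt L/\varepsilon$ |
| Pattern around the source | Presence, direction and magnitude | $\varepsilon^{-\beta/\alpha}$ |
| Sum of squared readings | Magnitude | $\sqrt L/\varepsilon^2$ |
| Slowing of the growth of the sum | Magnitude | $L^{3/4}/\sqrt\varepsilon$ |

Our main theorem says that this list is complete to first order. Until one of the last three kinds is usable, the data are equivalent to noisy measurements of one product: the shift multiplied by a random growth factor. The fusion center may then be certain that a change is under way, yet unable to tell a strong change at fewer sensors from a mild change at more.

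The general theory of [5] assumes a law of large numbers for the log-likelihood ratios of a fixed model. Propagating changes in fixed networks are treated in [6], [7], and many streams with a common change time in [8]. The closest work on large networks concerns source estimation. Sridhar and Poor [9] treat deterministic cascades with fixed observation laws, and [10] gives achievability bounds for random cascades. Offline estimation of a spreading change is studied in [11]. Baek et al. [12] show that the population size of a diffusion model cannot be learned until the growth visibly slows, which is the idea behind the last row of the table. To our knowledge, neither optimal delay was known for weak sensors under a hidden random propagation of this kind.

This paper makes three contributions. Firstly, we find the optimal detection delay. It involves the growth rate $\alpha$ of a tree with branching number $\sqrt b$, reminiscent of the Kesten–Stigum threshold [13]. Secondly, we find the optimal identification delay and show exactly when the two stages separate. Thirdly, we give a rule attaining both delays without knowing the source.

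The lower bound uses the overlap of two independent signals, as in [14], [15]. After the alarm that overlap is too large for the usual argument, so we center it and prove that the centered overlap obeys an approximate renewal equation. The proof uses the method of types [16], in the spirit of entropy calculations for sparse random graphs [17].

Section II formulates the problem and Section III states the main theorem. Section IV analyzes the propagation. Sections V and VI give the lower bound and the rule. Section VII discusses the number of sensors, and Section VIII concludes.

## II. Problem Formulation

### A. Change Propagation Model

Let $V=\{1,\dots,L\}$, and let $\sigma_1,\dots,\sigma_b$ be independent uniform permutations of $V$. The array $G$ has a link from $v$ to $\sigma_j(v)$ for every $v$ and $j$. The fusion center knows $G$.

The change starts at time $\lambda$, with $\mathbb P(\lambda=k)=\rho(1-\rho)^k$ for $k\ge0$. It starts at a source $o\in V$ with an arbitrary prior, so the source may be known or unknown. Each link has an unobserved delay distributed as $\xi$, where
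$$\mathbb P(\xi=k)=p(1-p)^{k-1},\qquad k\ge1 .$$
Unlike in [1], a delay cannot be zero. Let $t_v$ be the least total delay of a directed path from $o$ to $v$. The set affected at *age* $k$ is $S_k=\{v:t_v\le k\}$, and $s_k=|S_k|/L$. We call $(S_k)$ a *cascade*.

### B. Observation Model

The type $\theta\in\{1,\dots,I\}$ has positive prior probabilities $\nu_i$. The signatures $\mu_1,\dots,\mu_I\in\mathbb R^J$ are distinct and nonzero. At time $k\ge0$, sensor $v$ reports
$$X_{k,v}=\varepsilon\mu_\theta\mathbf 1\{v\in S_{k-\lambda}\}+Z_{k,v},$$
where $Z_{k,v}$ is a standard Gaussian vector. The array, $\lambda$, $o$, $\theta$, the delays and the noise vectors are independent. Type $i$ is *confounded* if $\mu_j$ is a positive multiple of $\mu_i$ for some $j\ne i$.

### C. Two-stage Multi-sensor SCD Problem

A rule $\delta=(\tau_1,\tau_2,d)$ raises an alarm at the stopping time $\tau_1$. It announces $d\in\{0,\dots,I\}$ at the stopping time $\tau=\tau_1+\tau_2\ge\tau_1$. A misdiagnosis occurs if $\tau\ge\lambda$ and $d\neq\theta$, or if $\tau<\lambda$ and $d\ne0$. We use the loss of [1] with unit penalties:
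$$c_1(\tau_1-\lambda)_++c_2\tau_2+\mathbf 1\{\tau_1<\lambda\}+\mathbf 1\{\text{misdiagnosis}\}. \tag{1}$$
Let $C^*(G)$ be the infimum over rules of the expected loss given $G$.

**Assumption 1.** *The integer $b\ge2$, the numbers $p,\kappa\in(0,1)$, the ratio $c_2/c_1\in(0,1]$, and the $\mu_i,\nu_i$ are fixed. As $L\to\infty$,*
$$\varepsilon^2=L^{-\kappa},\qquad \rho\log L=O(1),\qquad c_1\log L\to0,\qquad \min(\rho,c_1)\ge L^{-o(1)}.$$

Unconditional probabilities include the average over $G$. We write $A\lesssim B$ if $A\le(\log L)^{C}B$ for some constant $C$ and all large $L$. An event holds *w.h.p.* if it fails with probability $O(L^{-\zeta})$ for some $\zeta>0$. It holds *with overwhelming probability* if this is true for every $\zeta$.

## III. Optimal Bayesian Cost

Strict Jensen's inequality gives $0<2\alpha<\beta$. Define
$$D_{\rm sum}=\frac{1+\kappa}{2\beta},\quad D_{\rm loc}=\frac{\kappa}{2\alpha},\quad D_{\rm var}=\frac{1+2\kappa}{2\beta},\quad D_{\rm sat}=\frac{3+\kappa}{4\beta},$$
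$$D_1=\min\{D_{\rm loc},D_{\rm sum}\},\qquad D_2=\min\{D_{\rm loc},D_{\rm var},D_{\rm sat}\}. \tag{2}$$
Then $D_1\le D_2<1/\beta$. Put $D(i)=D_2$ if type $i$ is confounded, and $D(i)=D_1$ otherwise.

**Theorem 1.** *Under Assumption 1 the following hold.*

*(i) If the false alarm and misdiagnosis probabilities of a sequence of rules tend to zero, then for every $\eta>0$, with probability tending to one,*
$$\tau_1-\lambda\ge(1-\eta)D_1\log L,\qquad \tau-\lambda\ge(1-\eta)D(\theta)\log L .$$

*(ii) For every small $\eta>0$ there is a rule, not using the prior of the source, that always stops by time $L^{o(1)}$ and w.h.p. satisfies $d=\theta$ and*
$$0\le\tau_1-\lambda\le(D_1+O(\eta))\log L,\qquad \tau-\lambda\le(D(\theta)+O(\eta))\log L .$$

*(iii) In probability over $G$,*
$$\frac{C^*(G)}{\big[c_1D_1+c_2\sum_i\nu_i\,(D(i)-D_1)\big]\log L}\longrightarrow1 .$$

To read the phase diagram, put $\varrho=\beta/(2\alpha)>1$. Then
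$$\beta D_1=\min\Big\{\varrho\kappa,\frac{1+\kappa}2\Big\},\qquad \beta D_2=\min\Big\{\varrho\kappa,\ \frac12+\kappa,\ \frac{3+\kappa}4\Big\}.$$
These are the exponents of $L$ in the number of affected sensors at the two decisions. The stages separate exactly when $\kappa>1/(2\varrho-1)$.

All three branches of $D_2$ occur when $\varrho>5/2$. This is possible because $\varrho\to(\sqrt b+1)/2$ as $p\to0$. For $\varrho=3$, the stages separate at $\kappa=1/5$, and $D_2$ changes branch at $\kappa=1/4$ and $\kappa=1/3$.

For comparison, the KL information $\varepsilon^2|\mu_\theta|^2\sum_{j\le k}|S_j|/2$ of the affected sensors becomes large at age about $(\kappa/\beta)\log L$. Both $D_1$ and $D_2$ strictly exceed $\kappa/\beta$.

## IV. Propagation Analysis

Put $m=e^\beta$ and $N=\lceil\log L/\beta\rceil$. A cascade is *regular* if $|S_k|\le m^k\log^2L$ for all $0\le k\le N$.

### A. Comparison with a Tree

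Consider the tree of finite words $u$ over $\{1,\dots,b\}$, with independent copies of $\xi$ on its edges. Let $T_u$ be the total delay from the root to $u$. Let $x\cdot u$ be the sensor reached from $x$ by following the links named by $u$. For $0\le\gamma<\beta$ define
$$\varphi(\gamma)=\mathbb Ee^{-\gamma\xi}=\frac p{e^\gamma-1+p},\qquad \ell(\gamma)=\log\big(1-p+pb\,\varphi(\gamma)\big)>0,$$
$$H_u(k,\gamma)=\sum_{u'}\varphi(\gamma)^{|u'|}\,\mathbf 1\{T_{uu'}\le k\}.$$
The function $\ell$ is decreasing, and
$$\ell(0)=\beta,\qquad \varphi(\alpha)=b^{-1/2},\qquad \ell(\alpha)=\alpha,\qquad \ell'(\alpha)=-1 .$$
The variables below are limits of additive martingales of the kind studied in [18].

**Proposition 1.** *(a) Fix $\gamma\in[0,\beta)$. There are variables $W_u(\gamma)$, each the same function of the delays below $u$, such that for $k\ge0$*
$$\mathbb E\big(H_u(k,\gamma)-W_u(\gamma)e^{\ell(\gamma)(k-T_u)}\big)^2\le Ce^{\ell(\gamma)k}.$$
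*For every $\eta>0$, $W_\emptyset(\gamma)\ge L^{-\eta}$ w.h.p. In particular $W_\emptyset(\gamma)>0$ almost surely.*

*(b) The variable $W=W_\emptyset(0)$ has a density that is positive on $(0,\infty)$.*

*(c) A cascade is regular with overwhelming probability. It can be generated from a tree independent of $(G,o)$ so that, for $0\le k\le N$,*
$$\mathbb E\big||S_k|-Wm^k\big|\lesssim m^{k/2}+m^{2k}/L. \tag{3}$$

*Proof.* See Appendix A. □

Fix $0<D<D'<1/\beta$. By (a), (3) and Markov's inequality, for all small $\eta>0$, w.h.p.
$$|S_k|\ge\tfrac12L^{-\eta}m^k\quad\text{for } D\log L\le k\le D'\log L . \tag{4}$$

### B. Centered Overlap of Two Cascades

Let $S$ and $S'$ be cascades on the same array, with independent delays and arbitrary fixed sources, possibly equal. Define
$$\Gamma(k,k')=|S_k\cap S'_{k'}|-Ls_ks'_{k'},\qquad R_n=m^ne^{-2\alpha n}/\sqrt L .$$
Thus $\Gamma$ vanishes if either argument is negative, and $R_n$ increases with $n$. Below, $\mathbb E_\xi$ averages only over fresh independent delays $\xi,\xi'$.

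**Proposition 2.** *Let $y\ge y_0:=(\log L)^{4b+4}$ and let $L$ be large. With probability at least $1-e^{-y/2}$ the following hold, with constants independent of $y$.*

*(a) For $0\le k,k'\le N$ there is $\vartheta\in[0,1]$ with $1-\vartheta\le b(s_k+s'_{k'})$ and*
$$\Gamma(k,k')=\vartheta\,b\,\mathbb E_\xi\Gamma(k-\xi,k'-\xi')+O\Big(y+\sqrt{y|\Gamma(k,k')|}+\sqrt{yLs_ks'_{k'}}\Big). \tag{5}$$

*(b) If both cascades are regular, then for $k,k'\le n\le N$,*
$$|\Gamma(k,k')|\lesssim y\,(1+R_n)\,e^{\alpha(k+k')}. \tag{6}$$

*(c) With $B=(b-1)(m^2-1+p)/(2b)>0$, for $0\le k<N$,*
$$s_{k+1}=ms_k-Bs_k^2+O\big(s_k^3+\sqrt{y/L}\big). \tag{7}$$

*Proof.* See Appendix B. □

## V. Lower Bound on the Delays

Let $P_i^n$ be the law of $(G,X_\lambda,\dots,X_{\lambda+n})$ given $\theta=i$. Let $\bar P_i^n$ be the law obtained by replacing the observations with
$$X_{\lambda+k,v}=\varepsilon\mu_iW\,m^k/L+Z_{\lambda+k,v},$$
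where $W$ is independent of $G$ and of the noise. Under $\bar P^n_i$ the data depend on the type only through $\mu_iW$.

**Proposition 3.** *Fix $\eta>0$. If $n\le(1-\eta)D_2\log L$, then $\|P_i^n-\bar P_i^n\|_{\rm TV}\to0$ for every $i$.*

*Proof.* See Appendix C. □

*Proof of Theorem 1(i).* Append $\lambda$ and the pre-change observations to each law. They have the same distribution in every case and are independent of the rest.

Let $n=\lfloor(1-\eta)D_1\log L\rfloor$. Under $\bar P^n_i$ the signal has Euclidean norm $O(\varepsilon Wm^n/\sqrt L)$, which tends to zero. By Proposition 3, $P_i^n$ is therefore within $o(1)$ of the law $P_\infty$ under which all observations are pure noise. Since $\mathbb P(\tau_1=k<\lambda)=(1-\rho)^{k+1}P_\infty(\tau_1=k)$,
$$P_\infty(\tau_1\le\lambda+n)\le\sum_kP_\infty(\tau_1=k)(1-\rho)^{k-n}=(1-\rho)^{-n-1}\,\mathbb P(\tau_1<\lambda)\to0 .$$
This proves the bound on $\tau_1$, and hence the bound on $\tau$ for unconfounded types.

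Now let $\mu_j=r\mu_i$ with $r>0$ and $j\neq i$, and let $n=\lfloor(1-\eta)D_2\log L\rfloor$. Under type $j$, the event $E=\{\lambda\le\tau\le\lambda+n,\ d=i\}$ is a misdiagnosis. Hence $\bar P_j^n(E)\to0$ by Proposition 3.

The laws $\bar P_i^n$ and $\bar P^n_j$ are the images of the laws of $W$ and $rW$ under one Markov kernel. The latter two laws do not depend on $L$, and they are mutually absolutely continuous by Proposition 1(b). Therefore $\bar P_i^n(E)\to0$, and so $P_i^n(E)\to0$. Under type $i$, stopping by time $\lambda+n$ outside $E$ entails a false alarm or a misdiagnosis. Thus $\mathbb P(\tau\le\lambda+n\mid\theta=i)\to0$. □

## VI. Asymptotically Optimal SCD Rule

### A. Linear Filters

The *global filter* is $Y_t=L^{-1/2}\sum_vX_{t,v}$. Its signal at age $k$ is $\varepsilon\sqrt L\,s_k\mu_\theta$.

Local filters are needed only when $D_{\rm loc}<\min\{D_{\rm var},D_{\rm sat}\}$. In that case we can fix $\eta_0,\zeta_0>0$ so that $n_*=\lfloor(D_{\rm loc}+2\eta_0)\log L\rfloor$ satisfies
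$$R_{n_*}\le L^{-\zeta_0},\qquad m^{n_*}\le L^{1-\zeta_0}. \tag{8}$$
Let $t'_v$ be the passage times of an auxiliary cascade started at $x$. Let $w_{x,\gamma}\in\mathbb R^V$ be the function
$$v\mapsto\mathbb E\big[e^{-\gamma t'_v}\mathbf 1\{t'_v\le n_*\}\,\big|\,G\big]$$
minus its average over $V$. The *local filter* at $x$ is $Y_t(x,\gamma)=\sum_vw_{x,\gamma}(v)X_{t,v}$. We write $w(S)=\sum_{v\in S}w(v)$.

**Proposition 4.** *Suppose $D_{\rm loc}<\min\{D_{\rm var},D_{\rm sat}\}$. There is $\zeta_1>0$ such that, for each fixed $\gamma\in[\alpha,\beta)$, the following hold w.h.p.*

*(a) For all $x$ and $k\le n_*$, $\|w_{x,\gamma}\|_2\lesssim1$ and $|w_{x,\gamma}(S_k)|\lesssim e^{\alpha k}$.*

*(b) For all $x$, $k\le n_*$ and $l\le\zeta_1\log L$: if no sensor can be reached within $l$ steps from both $o$ and $x$, then $|w_{x,\gamma}(S_k)|\lesssim e^{\alpha k}(e^{-\alpha l/2}+L^{-\zeta_1})$.*

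*(c) For all $|u|\le\zeta_1\log L$ and $D_{\rm loc}\log L\le k\le(D_{\rm loc}+\eta_0)\log L$,*
$$\big|w_{o\cdot u,\gamma}(S_k)-W_u(\gamma)e^{\ell(\gamma)(k-T_u)}\big|\le L^{-\zeta_1}e^{\alpha k}.$$

*(d) The ball of radius $3\zeta_1\log L$ about $o$ in the underlying undirected multigraph is a tree.*

*Proof.* See Appendix D. □

### B. Threshold SCD Rule

By Chernoff's bound and a union bound, there is $C_1=C_1(b,p)$ such that
$$\mathbb P\big(\max_{|u|\le2l}T_u>C_1l\big)\le e^{-l}\quad\text{for all } l\ge1. \tag{9}$$
Put $C_2=4C_1+2$ and $A=(C_2+1)/\alpha$. Fix a small $\eta>0$.

1. **Alarm.** If $D_{\rm sum}\le D_{\rm loc}$, raise the alarm when $|Y_t|\ge L^\eta$. Otherwise raise it when $\max_x|Y_t(x,\alpha)|\ge L^\eta$.
2. **Direction.** Select the direction $\mu_i/|\mu_i|$ nearest to that of the output which caused the alarm. If only one type has this direction, announce it at once.
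3. **Magnitude.** Otherwise wait until time $t=\tau_1+\lceil(D_2-D_1+A\eta)\log L\rceil$ and estimate $|\mu_\theta|$ as below. Among the types with the selected direction, announce the one of nearest magnitude.

If $D_2=D_{\rm var}$, the estimate is
$$\frac{\sum_v(|X_{t,v}|^2-J)}{\varepsilon\sqrt L\,|Y_t|}. \tag{10}$$
If $D_2=D_{\rm sat}<D_{\rm var}$, take one more sample and use
$$\frac{B\,|Y_t|^2}{\varepsilon\sqrt L\,\big(m|Y_t|-|Y_{t+1}|\big)}. \tag{11}$$

In the remaining case we use two local filters with different growth rates to cancel the unknown age. Fix $\gamma\in(\alpha,\beta)$ such that $\ell:=\ell(\gamma)\ge\alpha-\eta\beta$. Let $\hat x$ maximize $\min_{j=1,2}|Y_t(\sigma_j(x),\alpha)|$ over $x$. Let $l'$ be the least integer with $b^{l'}\ge\log^2L$. For each word $u'$ of length $l'$ compute
$$Q_{u'}=\frac{\alpha\log|Y_t(\hat x\cdot u',\gamma)/\varepsilon|-\ell\log|Y_t(\hat x\cdot u',\alpha)/\varepsilon|}{\alpha-\ell}.$$
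Define
$$\omega_u=\frac{\alpha\log W_u(\gamma)-\ell\log W_u(\alpha)}{\alpha-\ell},\qquad \Xi(q)=\mathbb E\arctan(q+\omega_\emptyset).$$
The function $\Xi$ is an increasing homeomorphism from $\mathbb R$ onto $(-\pi/2,\pi/2)$. The estimate is
$$\exp\Xi^{-1}\Big(b^{-l'}\sum_{|u'|=l'}\arctan Q_{u'}\Big). \tag{12}$$

A rule that has not finished by time $t_{\max}=\lceil\rho^{-1}\log^2L\rceil=L^{o(1)}$ ends both stages then, with an arbitrary decision.

### C. Asymptotic Optimality

*Proof of Theorem 1(ii).* We work on the intersection of finitely many events that hold w.h.p. These include regularity, (4), (7) with $y=y_0$, Proposition 4 where it applies, and $\lambda+N<t_{\max}$.

Gaussian and chi-square tail bounds give two more such events. At all times up to $t_{\max}$, the noise in each filter is at most $\log L$ times the norm of the filter. At the same times, the noise in the numerator of (10) is $O(\sqrt L\log L)$. All these bounds are uniform in time, so they apply at the random times used by the rule.

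*Alarm and direction.* Before age $D_1\log L$ every monitored output is $\lesssim1$, by regularity or Proposition 4(a). At age $\lceil(D_1+3\eta/\alpha)\log L\rceil$ some monitored signal is at least a constant times $L^{2\eta}$, by (4) or by Proposition 4(c) with $u=\emptyset$. The alarm falls between these ages.

The output that causes the alarm has norm at least $L^\eta$ and noise $\lesssim1$. Its signal is a scalar multiple of $\mu_\theta$. For the global filter the scalar is nonnegative. For a local filter, $w_{x,\alpha}(S_k)$ is at least $-|S_k|$ times the subtracted average. By (3), Markov's inequality and regularity, w.h.p. this average is $\lesssim m^{n_*}e^{-\alpha n_*}/L$ for every $x$. The local alarm is used only when $D_{\rm loc}<D_{\rm sum}$, and then we take $\eta_0$ so small that $n_*\le D_{\rm sum}\log L$. The negative part of the signal is then $\lesssim\varepsilon m^{2n_*}e^{-\alpha n_*}/L\lesssim\varepsilon^{-1}e^{-\alpha n_*}\le1$. In both cases the scalar is positive at the alarm, so the selected direction is correct.

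It remains to show that the estimate is $|\mu_\theta|+o(1)$. The age $k=t-\lambda$ satisfies
$$(D_2+A\eta)\log L\le k\le\big(D_2+(A+4/\alpha)\eta\big)\log L .$$
For small $\eta$, regularity and (4) give $s_k\to0$ and $|S_k|\ge L^{\beta D_2+\eta}$.

*Estimate (10).* Here $\varepsilon^2|S_k|\ge L^{1/2+\eta}$. The numerator is $(1+o(1))\varepsilon^2|\mu_\theta|^2|S_k|$ and the denominator is $(1+o(1))\varepsilon^2|\mu_\theta||S_k|$.

*Estimate (11).* Here $s_k^2\ge L^{2\eta}/(\varepsilon\sqrt L)$. Thus $|Y_t|=(1+o(1))\varepsilon\sqrt L|\mu_\theta|s_k$, and (7) gives
$$m|Y_t|-|Y_{t+1}|=(1+o(1))\,\varepsilon\sqrt L\,|\mu_\theta|\,Bs_k^2 .$$

*Estimate (12).* Let $l=\lceil(3\eta/\alpha)\log L\rceil$. Take $\eta$ so small that $C_2\eta<\zeta_1$, $2l\le\zeta_1\log L$ and $(A+4/\alpha)\eta<\eta_0$. The noise in each $Y_t(x,\cdot)/\varepsilon$ is
$$\lesssim1/\varepsilon\le L^{-(C_2+1)\eta}e^{\alpha k}. \tag{13}$$

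We first locate $\hat x$. W.h.p. $W_j(\alpha)e^{-\alpha T_j}\ge L^{-\eta}$ for $j=1,2$. By Proposition 4(c), the criterion defining $\hat x$ is then at least a constant times $\varepsilon L^{-\eta}e^{\alpha k}$ at $x=o$, and hence at $\hat x$. By Proposition 4(b) and (13), for $j=1,2$ some sensor $v_j$ is within $l$ steps of both $o$ and $\sigma_j(\hat x)$.

All the paths involved lie in the tree of Proposition 4(d). The two directed paths from $\hat x$ start with different links, so $\hat x$ lies on the tree path from $v_1$ to $v_2$. That path is contained in the union of the directed paths from $o$ to $v_1$ and $v_2$. Hence $\hat x=o\cdot u$ for some $|u|\le l$.

By (9), w.h.p. $T_{uu'}\le C_1l$ for all $|u|\le l$ and $|u'|=l'$. Call $uu'$ *good* if both $W_{uu'}(\alpha)$ and $W_{uu'}(\gamma)$ are at least $L^{-\eta}$. For a good word, both main terms in Proposition 4(c) are at least $L^{-C_2\eta}e^{\alpha k}$. They dominate the approximation error and the noise (13). The age $k-T_{uu'}$ cancels in $Q_{u'}$, leaving
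$$Q_{u'}=\log|\mu_\theta|+\omega_{uu'}+o(1)$$
uniformly over good words.

For fixed $u$, the subtrees below the words $uu'$ are independent and identically distributed. Apply Hoeffding's inequality with tolerance $(\log L)^{-1/4}$, followed by a union bound over $|u|\le l$. With overwhelming probability, for every such $u$, a fraction $1-o(1)$ of the words $uu'$ is good, and the average of $\arctan(\log|\mu_\theta|+\omega_{uu'})$ is $\Xi(\log|\mu_\theta|)+o(1)$. Thus (12) is consistent. □

*Proof of Theorem 1(iii).* Let $F_L$ be the denominator in (iii). We have $\tau_2\ge(\tau-\lambda)_+-(\tau_1-\lambda)_+$, with equality when $\tau_1\ge\lambda$. So the loss (1) is at least
$$(c_1-c_2)(\tau_1-\lambda)_++c_2(\tau-\lambda)_+, \tag{14}$$
with equality when there is no error. For the rule in (ii), the failure event contributes at most $L^{-\zeta+o(1)}=o(c_2)$ to the expected loss. Letting $\eta\to0$ gives $\mathbb E\,C^*(G)\le(1+o(1))F_L$.

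For each $G$ choose a rule whose cost is within $c_2$ of $C^*(G)$. Its error probabilities are $O(c_1\log L)\to0$. By (i) and (14), its loss divided by $F_L$ is at least $1-o(1)$ in probability. This nonnegative ratio has mean at most $1+o(1)$, so it converges to $1$ in mean. Conditioning on $G$ completes the proof. □

## VII. Effect of Increasing the Number of Sensors

In terms of $L$ and $\varepsilon$, the leading terms of the two delays are
$$\min\Big\{\frac{\log(1/\varepsilon)}\alpha,\ \frac{\log(\sqrt L/\varepsilon)}\beta\Big\}
\quad\text{and}\quad
\min\Big\{\frac{\log(1/\varepsilon)}\alpha,\ \frac{\log(\sqrt L/\varepsilon^2)}\beta,\ \frac{\log(L^{3/4}/\sqrt\varepsilon)}\beta\Big\}.$$
At a given $\varepsilon$, both are nondecreasing in $L$ throughout the range of Theorem 1. Additional sensors add noise to the global statistics and postpone saturation, while the pattern near the source is unchanged.

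This complements [1, Sec. VII], where more sensors help once the delay costs are small enough for a fixed array. A similar reversal at moderate costs appears in the lattice simulations of [1, Table III].

## VIII. Conclusion and Future Work

We have found the first-order optimal cost of two-stage SCD for weak Gaussian sensors on random regular directed arrays under Assumption 1. For $\kappa>\alpha/(\beta-\alpha)$, there is a period of order $\log L$ during which a change of confounded type can be detected reliably but cannot be identified reliably.

Our proofs do not cover undirected arrays, non-Gaussian observations or second-order terms. The lower bound also holds for delay costs that are polynomially small in $L$, but we have not proved a matching upper bound there.

## Appendix A: Proof of Proposition 1

(a) Let $z=\varphi(\gamma)\in(1/b,1]$ and $\ell=\ell(\gamma)$. Call a word *exposed* at time $k$ if its parent has been reached by then and it has not. Let $\Lambda_k$ be the sum of $z^{|u|}$ over exposed words. Reaching $u$ replaces $z^{|u|}$ by $bz^{|u|+1}$, so
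$$\Lambda_k=1+(bz-1)H_\emptyset(k,\gamma).$$
Each exposed word is reached in the next step independently with probability $p$. Given the past, $\Lambda_{k+1}$ therefore has mean $e^\ell\Lambda_k$ and variance at most $b^2\Lambda_k$.

Hence $e^{-\ell k}\Lambda_k$ is a martingale whose $k$th increment has second moment $O(e^{-\ell k})$. Define $W_\emptyset(\gamma)$ as its limit divided by $bz-1$. This variable has positive mean and satisfies the stated bound. For general $u$, apply the bound to the subtree below $u$, which is independent of $T_u$. If $T_u>k$, the error is at most $W_u(\gamma)$.

For the lower tail, note that $W_\emptyset(\gamma)\ge z^{|u|}e^{-\ell T_u}W_u(\gamma)$ for every $u$. Take the first generation with at least $\log^2L$ words. Its depth is $O(\log\log L)$. With overwhelming probability, one of its words has $W_u(\gamma)\ge\frac12\mathbb EW_\emptyset(\gamma)$. By Chernoff's bound, w.h.p. all its words have $\ell T_u\le\frac\eta2\log L$. Together these give $W_\emptyset(\gamma)\ge L^{-\eta}$.

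(b) For $\gamma=0$, $\Lambda_k$ is a Galton–Watson process with $b$ ancestors. Each individual has one child with probability $1-p$ and $b$ children with probability $p$. The martingale limit of a supercritical Galton–Watson process with nonconstant bounded offspring has, apart from a possible atom at zero, a strictly positive density on $(0,\infty)$ [19], [20]. By (a) there is no atom at zero.

(c) Process the words in increasing order of $T_u$, breaking ties in a fixed way. The root is *live*. Another word $u$ is live if its parent is live and $o\cdot u$ is not the image of an earlier live word.

When $u$ is declared live, give the $j$th link out of $o\cdot u$ the delay of the tree edge from $u$ to $uj$. These delays have played no part in the construction so far. Give any remaining links fresh delays. The link delays are then independent copies of $\xi$ given $(G,o)$. The construction is Dijkstra's algorithm, so $S_k$ is the image of the live words with $T_u\le k$.

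Let $n_k=H_\emptyset(k,0)$, so that $|S_k|\le n_k\le\Lambda_k$. For $0\le q\le1/b$,
$$\mathbb E[e^{q\Lambda_{k+1}}\mid\Lambda_k]\le e^{(mq+b^2q^2)\Lambda_k}.$$
Iteration shows that $\sup_k\mathbb E\exp(q_0\Lambda_k/m^k)<\infty$ for small $q_0>0$. This proves regularity.

Finally, condition on the tree and reveal the permutations as they are needed. If $n_k\le L/2$, each child of a live word processed by time $k$ lands on an earlier image with conditional probability at most $n_k/(L-n_k)$. A word that is not live has such a collision among its at most $k$ nonempty prefixes. Hence
$$\mathbb E(n_k-|S_k|)\le2k\,\mathbb En_k^2/L\lesssim m^{2k}/L,$$
where the case $n_k>L/2$ satisfies the conditional bound trivially. With (a), this proves (3). □

## Appendix B: Proof of Proposition 2

*Step 1: Counting types.* Replace every time larger than $N$ by $\infty$. Give each sensor $v$ the following pairs of times:

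- The outgoing pair $g_j(v)=(t_v+\xi_{v,j},\ t'_v+\xi'_{v,j})$ for $1\le j\le b$, where $\xi_{v,j},\xi'_{v,j}$ are the two delays of its $j$th link.
- The incoming pair $a_j(v)=g_j(\sigma_j^{-1}v)$ for $1\le j\le b$.
- The source pair $a_0(v)$. Each coordinate is $0$ if $v$ is the source of that cascade, and $\infty$ otherwise.

Then $(t_v,t'_v)$ is the coordinatewise minimum of $a_0(v),\dots,a_b(v)$. Let $M$ be the empirical law over $V$ of the label $(a_0,\dots,a_b,g_1,\dots,g_b)$, and let $M_j$ be the marginal of $a_j$.

Define a second law $\hat M$ as follows. Draw the $a_j$ independently from the $M_j$, and let $(t,t')$ be their minimum. Obtain each $g_j$ by adding fresh delays to $(t,t')$. Let $K(g\mid a)$ denote this last kernel.

Relabel the sensors by an independent uniform permutation $\sigma_0$. This randomizes the positions of the sources without changing the law of $M$. Fix a labeling of $V$ with empirical law $M$. It can be the true labeling only if the following independent events occur.

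- The delays produce the outgoing pairs from the incoming ones. This has probability $\exp(L\,\mathbb E_M\log K)$.
- For each $0\le j\le b$, the permutation $\sigma_j$ puts the pairs $a_j$ in their prescribed places. This probability is zero or the reciprocal of a multinomial coefficient. It is therefore at most $(L+1)^{(N+2)^2}e^{-L\mathsf H(M_j)}$, where $\mathsf H$ is entropy.

At most $e^{L\mathsf H(M)}$ labelings have empirical law $M$, and
$$\mathsf H(M)-\sum_{j=0}^b\mathsf H(M_j)+\mathbb E_M\log K=-\mathrm{KL}(M\|\hat M).$$
There are at most $(L+1)^{(N+2)^{4b+2}}=e^{o(y_0)}$ empirical laws. Hence, with probability at least $1-e^{-y/2}$,
$$\mathrm{KL}(M\|\hat M)\le y/L .$$
We work on this event. We may assume $y\le L$, since the claims are otherwise trivial. Squared Hellinger distance is at most KL divergence, so every set $E$ of labels satisfies
$$|M(E)-\hat M(E)|\le2\sqrt{M(E)\,y/L}+y/L . \tag{15}$$

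*Step 2: Proof of (a).* Fix $k,k'$, and let $e_*$ be the expression inside $O(\cdot)$ in (5). Suppose $E\subseteq\{t\le k\}$ and $E'\subseteq\{t'\le k'\}$. Then $M(E)\le s_k$, $M(E')\le s'_{k'}$, and $LM(E\cap E')\le|\Gamma(k,k')|+Ls_ks'_{k'}$. Applying (15) to these three sets gives
$$L\,\big|\mathrm{Cov}_M(\mathbf 1_E,\mathbf 1_{E'})-\mathrm{Cov}_{\hat M}(\mathbf 1_E,\mathbf 1_{E'})\big|=O(e_*). \tag{16}$$

Let $A_j$ indicate that the first coordinate of $a_j$ is at most $k$. Let $A'_j$ indicate that its second coordinate is at most $k'$. Put $\chi_j=\mathrm{Cov}_M(A_j,A'_j)$. Clearly $L|\chi_0|\le1$.

For $j\ge1$, the pairs $a_j$ and $g_j$ have the same law under $M$. Under $\hat M$, the corresponding covariance for $g_j$ equals
$$\mathbb E_\xi\,\mathrm{Cov}_{\hat M}\big(\mathbf 1\{t\le k-\xi\},\mathbf 1\{t'\le k'-\xi'\}\big).$$
Two applications of (16) give
$$L\chi_j=\mathbb E_\xi\Gamma(k-\xi,k'-\xi')+O(e_*). \tag{17}$$

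Put $h_j=M(A_j=0)M(A'_j=0)$. The incoming pairs are independent under $\hat M$, so
$$\mathrm{Cov}_{\hat M}\big(\mathbf 1\{t>k\},\mathbf 1\{t'>k'\}\big)=\prod_{j=0}^b(h_j+\chi_j)-\prod_{j=0}^bh_j=\sum_{j=0}^b\vartheta_j\chi_j .$$
The last step is telescoping. Each $\vartheta_j$ is a product of $b$ factors of the form $h_i$ or $h_i+\chi_i=M(A_i=A'_i=0)$. All these factors lie in $[0,1]$ and are at least $1-s_k-s'_{k'}$.

By (16), $L$ times the left side is $\Gamma(k,k')+O(e_*)$. Substituting (17) proves (5), with $\vartheta=b^{-1}\sum_{j\ge1}\vartheta_j$.

*Step 3: Proof of (b).* Put $\tilde\Gamma(k,k')=e^{-\alpha(k+k')}\Gamma(k,k')$. Since $\varphi(\alpha)=b^{-1/2}$, the weights $\sqrt b\,e^{-\alpha j}\mathbb P(\xi=j)$ form a probability law. Write $\tilde{\mathbb E}_\xi$ for the average over two independent delays with this law. Then
$$e^{-\alpha(k+k')}\,b\,\mathbb E_\xi\Gamma(k-\xi,k'-\xi')=\tilde{\mathbb E}_\xi\tilde\Gamma(k-\xi,k'-\xi'). \tag{18}$$
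In (5), use $C\sqrt{y|\Gamma|}\le|\Gamma|/(2N)+C^2Ny$. Regularity gives $e^{-\alpha(k+k')}\sqrt{Ls_ks'_{k'}}\le R_n\log^2L$. Hence $\Theta_k=\max_{i\le k,\,k'\le n}|\tilde\Gamma(i,k')|$ satisfies
$$\Theta_k\le(1+1/N)\big(\Theta_{k-1}+O(Ny+\sqrt y\,R_n\log^2L)\big),\qquad\Theta_{-1}=0 .$$
Iterating at most $N+1$ times proves (6).

*Step 4: Proof of (c).* Let $\iota=\sqrt{y/L}$ and $f_k=\mathbb E_\xi s_{k-\xi}$. Then $f_{k+1}=(1-p)f_k+ps_k$, and $f_k,f_{k+1}\le s_k$. By (15), $M(A_j=1)=f_k+O(\iota)$ for $j\ge1$, and consequently
$$s_k=1-(1-f_k)^b+O(\iota).$$
Inverting this expansion gives $f_k=s_k/b+(b-1)s_k^2/(2b^2)+O(s_k^3+\iota)$. Therefore
$$f_{k+1}=\frac{ms_k}b+\frac{(1-p)(b-1)}{2b^2}s_k^2+O(s_k^3+\iota).$$
Substitution into $s_{k+1}=bf_{k+1}-\binom b2f_{k+1}^2+O(s_k^3+\iota)$ yields (7). □

## Appendix C: Proof of Proposition 3

We need a form of the second moment bound that tolerates conditioning.

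**Lemma 1.** *Let $F$ be a random vector with finitely many values, $F'$ an independent copy, and $Z$ an independent standard Gaussian vector. For every $q\ge1$,*
$$\mathrm{KL}(F+Z\,\|\,Z)\le q^{-1}\log\mathbb Ee^{q\langle F,F'\rangle}.$$

*Proof.* Let $\mathcal L(x)=\mathbb E\exp(\langle F',x\rangle-|F'|^2/2)$ and $\psi(q)=\mathbb E\log\mathcal L(qF+Z)$. The function $\psi$ is convex, and $\psi(1)$ is the divergence in question. Jensen's inequality gives $\psi(q)\le\log\mathbb Ee^{q\langle F,F'\rangle}$, and in particular $\psi(0)\le0$. Thus $\psi(1)\le\psi(q)/q$. □

Condition on the source. Since $n\le(1-\eta)D_2\log L$, there is $\zeta>0$ such that
$$\varepsilon^2e^{2\alpha n}\le L^{-\zeta},\qquad \varepsilon^2m^n/\sqrt L\le L^{-\zeta},\qquad \varepsilon^2m^{4n}/L^3\le L^{-\zeta}. \tag{19}$$
Let $\hat P_i^n$ be the law in which every sensor receives the averaged signal $\varepsilon\mu_is_k$ at age $k$. We compare it with both laws in the proposition.

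*Step 1: Removing the spatial pattern.* Let $U=(s_0,\dots,s_N)$. This vector determines regularity and has entropy $O(\log^2L)$. Given $(G,U)$, subtract the averaged signal from the observations. Then $\hat P^n_i$ becomes pure noise, and $P^n_i$ becomes the law of $F+Z$, where
$$F_{k,v}=\varepsilon\mu_i(\mathbf 1\{v\in S_k\}-s_k),\qquad\langle F,F'\rangle=\varepsilon^2|\mu_i|^2\sum_{k\le n}\Gamma(k,k).$$

Take $q=L^{\zeta/2}$, and let $\mathcal R$ be the event that both cascades are regular. By (6) and the first two inequalities in (19), for large $L$ and all $y\ge y_0$,
$$\mathbb P\big(\mathcal R,\ q\langle F,F'\rangle>y/4\big)\le e^{-y/2}.$$
Hence $\Psi(G)=1+\mathbb E[e^{q\langle F,F'\rangle}\mathbf 1_{\mathcal R}\mid G]$ satisfies $\mathbb E\log\Psi(G)\le\log\mathbb E\Psi(G)\le y_0$.

For a regular value $u$ of $U$, Lemma 1 bounds the conditional divergence by
$$q^{-1}\Big(\log\Psi(G)+2\log\frac1{\mathbb P(U=u\mid G)}\Big).$$
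The average of this bound is $\lesssim L^{-\zeta/2}$. Irregular values have vanishing probability. Pinsker's inequality now gives $\|P_i^n-\hat P_i^n\|_{\rm TV}\to0$.

*Step 2: Removing the curvature of the growth.* The total variation distance between Gaussian laws with identity covariance is at most the distance between their means. The coupling in Proposition 1(c) therefore gives
$$\|\hat P_i^n-\bar P_i^n\|_{\rm TV}\le\frac{\varepsilon|\mu_i|}{\sqrt L}\sum_{k\le n}\mathbb E\big||S_k|-Wm^k\big|\lesssim\frac{\varepsilon m^{n/2}}{\sqrt L}+\frac{\varepsilon m^{2n}}{L^{3/2}}.$$
The first term is at most $\varepsilon$. The second is at most $L^{-\zeta/2}$ by (19). □

## Appendix D: Proof of Proposition 4

*Part (d).* Let $l_0=\lfloor\log L/(16\log2b)\rfloor$. Reveal one at a time the $O(L^{1/4})$ links within undirected distance $4l_0$ of $o$. Each closes a cycle with conditional probability $O(L^{-3/4})$. So this ball is a tree w.h.p. We take $\zeta_1$ small enough that $\zeta_1\log L\le l_0$.

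*Part (a).* Generate the auxiliary cascade from $x$ as in Appendix A, using a second independent tree with passage times $T'$. Let $\mathbb E'$ average over that tree. We can write
$$e^{-\gamma t}\mathbf 1\{t\le n_*\}=\sum_{k'=0}^{n_*}\pi_{k'}\mathbf 1\{t\le k'\},\qquad 0\le\pi_{k'}\le e^{-\alpha k'}.$$
It follows that
$$w_{x,\gamma}(S_k)=\sum_{k'}\pi_{k'}\mathbb E'\Gamma(k,k'),\qquad \|w_{x,\gamma}\|_2^2=\sum_{k,k'}\pi_k\pi_{k'}\mathbb E[\Gamma(k,k')\mid G]. \tag{20}$$
In the second identity both cascades start at $x$.

With overwhelming probability, simultaneously for all $x$, the cascades are regular and Proposition 2 holds with $y=y_0$. Since $|\Gamma|\le L$, Markov's inequality shows that w.h.p. the complementary event contributes less than $1/L$ to every conditional expectation in (20). We may therefore work on this event. By (6) and (8), $|\tilde\Gamma(k,k')|\lesssim1$ for $k,k'\le n_*$. This proves (a).

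*Part (b).* Define the defect
$$\Delta(k,k')=\tilde\Gamma(k,k')-\tilde{\mathbb E}_\xi\tilde\Gamma(k-\xi,k'-\xi').$$
By (5), (8) and (18), for $k,k'\le n_*$,
$$|\Delta(k,k')|\lesssim e^{-\alpha(k+k')/2}+L^{-\zeta_0}. \tag{21}$$
Iterating the definition expresses $\tilde\Gamma(k,k')$ as the expected sum of $\Delta$ along a strictly decreasing random walk. Hence
$$|\tilde\Gamma(k,k')|\le\sum_{i\le k,\ i'\le k'}|\Delta(i,i')|. \tag{22}$$
This inequality holds for any array that vanishes at negative indices, with its own defect.

Under the hypothesis of (b), $S_i\cap S'_{i'}=\emptyset$ for $i,i'\le l$. In that range $|\Gamma|=O(b^{2l}/L)$, so $|\Delta|=O(L^{-1/2})$. Bound the remaining terms of (22) by (21), and substitute in (20). This proves (b) for $\zeta_1\le\min\{\zeta_0,1/2\}$.

*Part (c).* Let $x=o\cdot u$ with $|u|\le l_0$, and define the tree overlap
$$\Gamma^\circ(k,k')=\#\{u':T_{uu'}\le k,\ T'_{u'}\le k'\}.$$
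Only words with $|u'|\le k$ contribute. Chernoff's bound and $b\varphi(\alpha)^2=1$ give $\mathbb E\Gamma^\circ(k,k')\le(k+1)e^{\alpha(k+k')}$.

The difference $\Gamma^\circ(k,k')-b\,\mathbb E_\xi\Gamma^\circ(k-\xi,k'-\xi')$ equals $\mathbf 1\{T_u\le k\}$ plus a sum over nonempty words $u'$. Each summand is the indicator for $u'$ minus its conditional mean given the two passage times of its parent. The summands are orthogonal, and their second moments add up to at most $\mathbb E\Gamma^\circ(k,k')$. So the defect $\Delta^\circ$ of $e^{-\alpha(k+k')}\Gamma^\circ$ satisfies
$$\mathbb E|\Delta^\circ(k,k')|\lesssim e^{-\alpha(k+k')/2}. \tag{23}$$

When the ball of radius $4l_0$ is a tree, $|S_i\cap S'_{i'}|=\Gamma^\circ(i,i')$ for $i,i'\le l_0$. In that range $|\Delta-\Delta^\circ|=O(L^{-1/2})$. Apply (22) to the normalized difference of $\Gamma$ and $\Gamma^\circ$, using (21) and (23) outside the range. With the expectation restricted to the events above, we obtain
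$$\mathbb E|\Gamma(k,k')-\Gamma^\circ(k,k')|\lesssim L^{-\zeta_2}e^{\alpha(k+k')} \tag{24}$$
for some $\zeta_2>0$ independent of $\gamma$.

Next we remove the truncation at $n_*$. For $0<\chi<\alpha$,
$$0\le H_u(k,\gamma)-\sum_{k'}\pi_{k'}\mathbb E'\Gamma^\circ(k,k')\le e^{-\chi n_*}H_u(k,\alpha-\chi).$$
The right side has mean $O(e^{-\chi n_*+\ell(\alpha-\chi)k})$. We have $\ell(\alpha-\chi)=\alpha+\chi+O(\chi^2)$ and $n_*-k\ge\eta_0\log L-1$. For a small fixed $\chi$, this mean is therefore $O(L^{-\zeta_2}e^{\alpha k})$, after decreasing $\zeta_2$.

Finally, Proposition 1(a) replaces $H_u(k,\gamma)$ by $W_u(\gamma)e^{\ell(\gamma)(k-T_u)}$ with mean error $O(e^{\alpha k/2})=O(L^{-\kappa/4}e^{\alpha k})$. Take $\zeta_2\le\kappa/4$. Together with (20) and (24), the mean error in (c) is then $\lesssim L^{-\zeta_2}e^{\alpha k}$.

Choose $\zeta_1$ with $(1+\log b)\zeta_1<\zeta_2$. Markov's inequality and a union bound over $k$ and $|u|\le\zeta_1\log L$ prove (c). □
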